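# Private Release of Kernel Sums: Gaussian Process Suprema, Optimal Error and Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how accurately a kernel sum $\sum_i\kappa(x_i,\cdot)$ can be released under pure $\varepsilon$-differential privacy, uniformly over its argument and over the dataset. For every positive semi-definite kernel, the answer is governed by one number: the expected supremum $w$ of $|G|$, where $G$ is the centred Gaussian process with covariance $\kappa$. For $\varepsilon\le1$, the optimal error over all mechanisms is $w^2/\varepsilon$ up to universal constants. In particular, an error independent of the dataset size is possible if and only if $G$ has bounded sample paths. When $w$ is large compared with the pointwise standard deviation, the ratio of the optimal error to $w^2/\varepsilon$ lies asymptotically between $1/2$ and $1$, and both ends are attained. We obtain the exact leading constant for Gaussian kernel density estimation, including under approximate privacy with small $\delta$. We also show that the optimal operator-norm error for releasing a $d\times d$ second-moment matrix is asymptotically $\pi d/(2\varepsilon)$.

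## 1 Introduction

More than a decade ago, Hall et al. (2013) showed how to publish an entire function under differential privacy. If the function belongs to the reproducing kernel Hilbert space of a kernel $\kappa$, it suffices to add a suitably scaled Gaussian process with covariance $\kappa$. Their first example was kernel density estimation. They left open the converse question: what is the least amount of noise with which a function can be released privately?

The Gaussian process mechanism only gives approximate privacy, and Reimherr and Awan (2019) proved that no elliptical noise gives pure privacy in infinite dimension. Purely private mechanisms have therefore relied on truncation or regularisation (Aldà and Rubinstein, 2017; Wagner et al., 2023; Lin and Reimherr, 2024), which introduces a bias. The geometric theory of linear queries does give optimality results (Hardt and Talwar, 2010; Bhaskara et al., 2012; Nikolov et al., 2013). However, these lose polylogarithmic factors in the number of queries, which is infinite for a function.

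We consider the release of the kernel sum

$$f_D=\sum_{i}\kappa(x_i,\cdot)$$

of a dataset $D=(x_i)$, with error measured in the supremum norm. Up to normalisation, this covers kernel density estimates, kernel mean embeddings, histograms, and moment matrices and tensors.

The objective of this work is to answer the question of Hall et al. for kernel sums under pure privacy. Let $\operatorname{err}(\varepsilon)$ be the least worst-case expected error of an $\varepsilon$-private mechanism. Let $G$ be the centred Gaussian process with covariance $\kappa$, and set

$$w=\mathbf E\sup_x|G(x)|,\qquad \Delta^2=\sup_x\kappa(x,x).$$

We prove the following results.

- For every kernel and every $\varepsilon\le1$, we have $w^2/(12\varepsilon)\le\operatorname{err}(\varepsilon)\le6w^2/\varepsilon$ (see Theorem 3).
- For fixed $\varepsilon$, as $\Delta/w\to0$,
$$\Big(\frac12-o(1)\Big)\frac{w^2}{\varepsilon}\le\operatorname{err}(\varepsilon)\le(1+o(1))\frac{w^2}{\varepsilon},$$
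and neither constant can be improved (see Propositions 9 and 11).
- The lower bound has an explicit version for datasets of bounded size and for $(\varepsilon,\delta)$-privacy (see Theorem 4).

To our knowledge, no characterisation up to constant factors was previously available for general kernels, even on finite domains.

**Some illustrative examples.** Table 1 lists four kernels. For the first three we find the exact leading term. Row (b) concerns mechanisms that output a matrix.

| | Kernel | Released statistic | $w^2$ | $\varepsilon\times$ optimal error | Ratio |
|---|---|---|---|---|---|
| (a) | Gaussian on $[0,1]^d$, bandwidth $h\to0$ | Density estimate | $2d\log(1/h)$ | $d\log(1/h)$ | $1/2$ |
| (b) | $\langle x,y\rangle^2$ on the sphere, $d\to\infty$ | Second-moment matrix | $2d$ | $\pi d/2$ | $\pi/4$ |
| (c) | $\langle x,y\rangle$ on the sphere, $d\to\infty$ | Sum of vectors | $d$ | $d$ | $1$ |
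| (d) | Green function of a graph with $m$ edges | Electrical potential | $\asymp t_{\rm cov}/m$ | $\asymp t_{\rm cov}/m$ | $\asymp1$ |

*Table 1: Optimal errors for four kernels. Here $t_{\rm cov}$ is the cover time of the graph.*

**Organisation of the article.** Section 2 recalls facts on Gaussian processes. Section 3 describes the model and reduces it to additive noise. Section 4 states and proves the main theorem. Section 5 presents the examples, and Section 6 discusses related approaches. The Appendix contains the proofs of the lemmas and the derivations for the examples.

**Notations.** The domain $\mathcal X$ is countable, and $\mathbb R^{\mathcal X}$ carries the product topology. We write $\|f\|=\sup_x|f(x)|$ and $\|f\|_F=\sup_{x\in F}|f(x)|$. We set $\log_+=\max(\log,0)$. The symbol $\asymp$ denotes equality up to universal constants, and $a\sim b$ means $a/b\to1$.

## 2 Background Material on Gaussian Processes

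Let $\kappa\neq0$ be a positive semi-definite kernel on $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$, and write $\kappa_x=\kappa(x,\cdot)$. Every $f\in\mathcal H$ satisfies $\|f\|\le\Delta\|f\|_{\mathcal H}$.

Let $\widehat G$ be the centred Gaussian process on $\mathcal H$ whose covariance is the inner product, so that $G(x)=\widehat G(\kappa_x)$. For a countable set $S\subset\mathcal H$, define

$$w_S=\mathbf E\sup_{v\in S}|\widehat G(v)|,\qquad\Delta_S=\sup_{v\in S}\|v\|_{\mathcal H}.$$

Considering one $v$ at a time gives $\Delta_S\le\sqrt{\pi/2}\,w_S$. In particular, $\Delta\le\sqrt{\pi/2}\,w$. For $F\subset\mathcal X$ we write $w_F=\mathbf E\|G\|_F$. By Fernique's theorem, $w<\infty$ if and only if $G$ is almost surely bounded.

The Cameron–Martin formula states that, for $u\in\mathbb R$ and measurable $\psi\ge0$,

$$\mathbf E\,\psi(G+u\kappa_x)=\mathbf E\big[\psi(G)\,e^{uG(x)-u^2\kappa(x,x)/2}\big].\tag{1}$$

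In the examples we also use Dudley's entropy bound and the Sudakov–Fernique comparison (Ledoux and Talagrand, 1991).

## 3 Privacy Model

### 3.1 Mechanisms and Their Error

A dataset is a finitely supported function $D:\mathcal X\to\{0,1,2,\dots\}$, and $f_D=\sum_xD(x)\kappa_x$. We use the same notation when $D$ takes negative values. Two datasets are neighbours if one is obtained from the other by adding a record.

A mechanism assigns a random function $M(D)\in\mathbb R^{\mathcal X}$ to each dataset. It is $(\varepsilon,\delta)$-private if

$$\mathbf E\,\varphi(M(D))\le e^\varepsilon\,\mathbf E\,\varphi(M(D'))+\delta$$

for all neighbours $D,D'$ and all measurable $\varphi$ with values in $[0,1]$. Pure privacy is the case $\delta=0$ (Dwork et al., 2006). Define

$$\operatorname{err}_n(\varepsilon,\delta)=\inf_M\sup_{|D|\le n}\mathbf E\|M(D)-f_D\|,\qquad\operatorname{err}(\varepsilon)=\operatorname{err}_\infty(\varepsilon,0),$$

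where the infimum is over $(\varepsilon,\delta)$-private mechanisms on datasets of size at most $n$. When $\mathcal H$ is finite-dimensional, we call $M$ *proper* if its output lies in $\mathcal H$.

### 3.2 Reduction to Additive Noise

A random function $Z$ is $(\varepsilon,\delta)$-*admissible* for a set of functions $S$ if

$$\mathbf E\,\varphi(Z\pm v)\le e^\varepsilon\,\mathbf E\,\varphi(Z)+\delta$$

for all $v\in S$ and all $\varphi$ as above. We omit $\delta$ when it is zero. Admissibility is preserved by adding an independent random function. If $Z$ is $\varepsilon$-admissible for $\{\kappa_x:x\in\mathcal X\}$, then $f_D+Z$ is $\varepsilon$-private.

**Lemma 1 (Limits of admissible noises).** *Let $Z_k$ be $\varepsilon_k$-admissible for $S_k$, where $S_1\subset S_2\subset\cdots$, $\varepsilon_k\to\varepsilon$ and $\limsup_k\mathbf E\|Z_k\|\le a<\infty$. Then some $Z$ with $\mathbf E\|Z\|\le a$ is $\varepsilon$-admissible for the pointwise closure of $\bigcup_kS_k$. If all the $Z_k$ lie in one finite-dimensional space, so does $Z$.*

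The next lemma follows the averaging idea of Bhaskara et al. (2012), adapted to integer datasets of bounded size.

**Lemma 2 (From mechanisms to noise).** *Assume $\Delta<\infty$. Let $M$ be $(\varepsilon,\delta)$-private with expected error at most $a<\infty$ on datasets of size at most $n$. Let $F\subset\mathcal X$ have $N$ points, let $\eta>0$, and let $c\ge1$ be an integer with $2Nc\le n$. Then some $Z$ is $(\varepsilon+\eta,\delta)$-admissible for $\{\kappa_x:x\in F\}$ and satisfies*

$$\mathbf E\|Z\|\le a+\Delta^2Ne^{-\eta c}/\eta .$$

*If $n=\infty$ and $\delta=0$, some $Z$ with $\mathbf E\|Z\|\le a$ is $\varepsilon$-admissible for the pointwise closure of $\{\kappa_x:x\in\mathcal X\}$. If $M$ is proper, then $Z\in\mathcal H$.*

Countability of $\mathcal X$ is no restriction for a continuous kernel on a separable metric space. One works on a countable dense subset, and Lemma 1 extends admissibility to all possible records. The output extends to any other point by an upper limit along a fixed approximating sequence, with no increase in error.

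## 4 Optimal Error for an Arbitrary Kernel

### 4.1 Statement of the Main Theorem

For $\Delta<\infty$, define

$$L(u,\varepsilon)=\frac{u^2}{2\varepsilon}-\frac{\Delta^2}{2}\Big(1+\log_+\frac{2u^2}{\varepsilon\Delta^2}\Big).$$

**Theorem 3 (Pure privacy).** *For every kernel and every $\varepsilon>0$, $\operatorname{err}(\varepsilon)$ is finite if and only if $w$ is finite. In that case,*

$$L(w,\varepsilon)\le\operatorname{err}(\varepsilon)\le\frac{(w+\Delta)^2}{\varepsilon}.\tag{2}$$

*If moreover $\varepsilon\le1$, then*

$$\frac{w^2}{12\varepsilon}\le\operatorname{err}(\varepsilon)\le\frac{6w^2}{\varepsilon}.\tag{3}$$

*The upper bounds are achieved by adding data-independent noise. This mechanism is proper when $\mathcal H$ is finite-dimensional.*

**Theorem 4 (Bounded datasets and approximate privacy).** *Assume $\Delta<\infty$. Let $F\subset\mathcal X$ have $N$ points, let $\eta\in(0,1)$, and let $n\ge2N\lceil\eta^{-1}\log(N/\eta)\rceil$. Then*

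$$\operatorname{err}_n(\varepsilon,\delta)\ge L(w_F,\varepsilon+\eta+2N\delta)-\Delta^2 .$$

Suppose that $N$ points nearly attain the expected supremum, and that $\varepsilon$ is fixed. The lower bound in (2) then holds to leading order as soon as $n\gg N\log N$ and $\delta\ll1/N$.

### 4.2 A Lower Bound for Admissible Noise

We add a growing multiple of $G$ to the noise and follow the point at which the sum is largest. Admissibility limits the value of $G$ at that point, and hence the rate at which the maximum can grow.

**Proposition 5.** *Assume $\Delta<\infty$. Let $Z$ be $(\varepsilon,\delta)$-admissible for $\{\kappa_x:x\in F\}$, where $|F|=N$, and put $\varepsilon'=\varepsilon+2N\delta$. Then*

$$\mathbf E\|Z\|_F\ge L(w_F,\varepsilon')\qquad\text{and}\qquad\mathbf E\|Z\|_F\ge\frac{w_F^2}{4\varepsilon'}-\frac{\Delta^2}{2}.$$

**Proof.** We may assume $w_F>0$ and $\mathbf E\|Z\|_F<\infty$. For a signed point $b=(x,\pm)$ with $x\in F$, write $f[b]=\pm f(x)$ and $\kappa_b=\pm\kappa_x$. Let $\nu(f)$ be the signed point that maximises $f[b]$, with ties broken in a fixed order. Take $G$ independent of $Z$, and put $\nu_t=\nu(Z+tG)$ for $t>0$.

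The function $Z+tG$ is admissible. Summing over the $2N$ signed points gives

$$\sum_b\Pr\big(\nu(Z+tG+\kappa_b)=b\big)\le e^\varepsilon\sum_b\Pr(\nu_t=b)+2N\delta\le e^{\varepsilon'}.$$

Apply (1) conditionally on $Z$, with $u=\pm1/t$. The term indexed by $b$ on the left is at least

$$\mathbf E\big[\mathbf 1_{\{\nu_t=b\}}\,e^{G[b]/t-\Delta^2/(2t^2)}\big].$$

Hence $\mathbf E\exp\big(G[\nu_t]/t-\Delta^2/(2t^2)\big)\le e^{\varepsilon'}$, and Jensen's inequality yields

$$\mathbf E\,G[\nu_t]\le\varepsilon't+\frac{\Delta^2}{2t}.\tag{4}$$

We also have $\mathbf E\,G[\nu_t]\le w_F$.

The map $t\mapsto\|Z+tG\|_F$ is piecewise linear, with derivative $G[\nu_t]$ outside finitely many points. By the symmetry of $G$ and the triangle inequality, $\mathbf E\|Z+TG\|_F\ge Tw_F$. Therefore

$$Tw_F-\mathbf E\|Z\|_F\le\int_0^T\mathbf E\,G[\nu_t]\,dt\le\frac{\varepsilon'T^2}{2}+\int_0^T\min\Big(w_F,\frac{\Delta^2}{2t}\Big)dt.$$

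The last integral is at most $\frac{\Delta^2}{2}\big(1+\log_+(2Tw_F/\Delta^2)\big)$. Taking $T=w_F/\varepsilon'$ proves the first inequality.

For the second, note that $\|Z+tG\|_F\le\|Z\|_F+tG[\nu_t]$. By (4),

$$tw_F\le\mathbf E\|Z\|_F+\varepsilon't^2+\Delta^2/2 .$$

Take $t=w_F/(2\varepsilon')$. ∎

### 4.3 Construction of the Noise

We allow a general set of shifts, which will be useful for density estimation.

**Proposition 6.** *Let $S\subset\mathcal H$ be countable, and assume $w,w_S<\infty$. There is an $\varepsilon$-admissible noise for $S$ with*

$$\mathbf E\|Z\|\le\frac{\big(\sqrt{ww_S}+\sqrt{\Delta\Delta_S}\big)^2}{\varepsilon}.$$

*If $\mathcal H$ is finite-dimensional, then $Z\in\mathcal H$.*

The proof uses the following comparison. Here $\Pi_K$ is the nearest-point projection onto $K$, and $g$ is a standard Gaussian vector.

**Lemma 7 (Gaussian comparison).** *Let $K$ be a non-empty compact convex subset of a Euclidean space. Let $Z$ have density proportional to $\exp\big(-\operatorname{dist}(z,K)^2/(2\sigma^2)\big)$. Then, for every seminorm $q$,*

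$$\mathbf E\,q(Z-\Pi_KZ)\le\sigma\,\mathbf E\,q(g).$$

**Proof of Proposition 6.** By Lemma 1, we may assume that $S$ is finite and $w_S>0$. Let $C$ be the convex hull of $S\cup(-S)$. We work in the span $E$ of $S$, with the inner product of $\mathcal H$. Put $q_S(y)=\max_{v\in S}|\langle y,v\rangle|$.

The standard Gaussian vector $g$ of $E$ satisfies $\mathbf E\,q_S(g)=w_S$. It also satisfies $\mathbf E\|g\|\le w$, because $G$ has the law of $g$ plus an independent centred process.

Fix $\sigma>w_S/\varepsilon$. Let $(\Lambda,Z)\in(0,\infty)\times E$ have density proportional to

$$\exp\Big(-\varepsilon s-\frac{\operatorname{dist}(z,sC)^2}{2\sigma^2}\Big).\tag{5}$$

This function is integrable, because

$$W(s)=\int_Ee^{-\operatorname{dist}(z,sC)^2/(2\sigma^2)}\,dz$$

grows at most polynomially in $s$.

*Admissibility.* For $v\in C$, we have $\operatorname{dist}(z+v,(s+1)C)\le\operatorname{dist}(z,sC)$. Integrating (5) in $s$ shows that the density $p$ of $Z$ satisfies $p(z+v)\ge e^{-\varepsilon}p(z)$. Since $C$ is symmetric, $Z$ is $\varepsilon$-admissible for $S$.

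*Error.* Put $Y=Z-\Pi_{\Lambda C}Z$. Lemma 7, applied conditionally on $\Lambda$, gives

$$\mathbf E\|Z\|\le\mathbf E\|Y\|+\Delta\Delta_S\,\mathbf E\Lambda\le\sigma w+\Delta\Delta_S\,\mathbf E\Lambda .$$

It remains to bound $\mathbf E\Lambda$. By convex duality,

$$\tfrac12\operatorname{dist}(z,sC)^2=\max_y\big\{\langle y,z\rangle-s\,q_S(y)-\tfrac12\|y\|_{\mathcal H}^2\big\},$$

with unique maximiser $y=z-\Pi_{sC}z$. The derivative of the left side in $s$ is therefore $-q_S(z-\Pi_{sC}z)$. Differentiating under the integral and using Lemma 7 again,

$$\frac{W'(s)}{W(s)}=\frac{\mathbf E[q_S(Y)\mid\Lambda=s]}{\sigma^2}\le\frac{w_S}{\sigma}=:\varepsilon_1 .$$

The density $\varrho(s)\propto e^{-\varepsilon s}W(s)$ of $\Lambda$ thus satisfies $\varrho'\le-(\varepsilon-\varepsilon_1)\varrho$. It follows that

$$(\varepsilon-\varepsilon_1)\,\mathbf E\Lambda\le-\int_0^\infty s\varrho'(s)\,ds=1 .$$

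We conclude that

$$\mathbf E\|Z\|\le\frac{ww_S}{\varepsilon_1}+\frac{\Delta\Delta_S}{\varepsilon-\varepsilon_1}.$$

Minimising over $\varepsilon_1\in(0,\varepsilon)$ gives the result. ∎

### 4.4 Proofs of Theorems 3 and 4

Proposition 6 with $S=\{\kappa_x:x\in\mathcal X\}$ gives the upper bound in (2). The upper bound in (3) follows because $(1+\sqrt{\pi/2})^2<6$.

Conversely, let $M$ be $\varepsilon$-private with expected error at most $a<\infty$ on all datasets. Comparing the empty dataset with the singleton $\{x\}$ gives

$$\kappa(x,x)\le\mathbf E|M(\emptyset)(x)|+\mathbf E|M(\emptyset)(x)-\kappa(x,x)|\le(1+e^\varepsilon)a .$$

Thus $\Delta^2\le(1+e^\varepsilon)a<\infty$. By Lemma 2 and Proposition 5, every finite $F$ satisfies

$$a\ge L(w_F,\varepsilon)\qquad\text{and}\qquad a\ge\frac{w_F^2}{4\varepsilon}-\frac{\Delta^2}{2}.$$

Let $F$ increase to $\mathcal X$. The second inequality shows that $w<\infty$, and the first gives the lower bound in (2). For $\varepsilon\le1$, the second also gives

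$$\frac{w^2}{4\varepsilon}\le\Big(1+\frac{1+e}{2}\Big)a\le3a .$$

This proves Theorem 3.

Theorem 4 follows from Lemma 2 with $c=\lceil\eta^{-1}\log(N/\eta)\rceil$, together with Proposition 5. ∎

**Remark 8 (Replacing a record).** Suppose instead that the size $n$ is public and that neighbours differ by replacing one record. Both leading terms then double. For fixed $\varepsilon$, as $\Delta/w\to0$ with $n$ sufficiently large, the optimal error lies between $(1-o(1))w^2/\varepsilon$ and $(2+o(1))w^2/\varepsilon$.

The upper bound is (2) at level $\varepsilon/2$. For the lower bound, modify the proof of Lemma 2 by padding each clipped dataset to size $n$ with copies of a fixed point $x_0$, and by replacing $f_J$ with $f_J+(n-\sum_xJ(x))\kappa_{x_0}$. The clipping error at most doubles. The resulting $Z$ is $(\varepsilon+2\eta)$-admissible for the differences $\kappa_x-\kappa_{x'}$ with $x,x'\in F$.

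Now apply Proposition 5 on $\mathcal X^2$ to $Z(x)-Z(x')$, whose supremum is at most $2\|Z\|$. The associated process $G(x)-G(x')$ has standard deviation at most $2\Delta$. Its expected supremum is $2\,\mathbf E\sup G$, which is at least $2(w-\Delta)$ because $\operatorname{Var}(\sup G)\le\Delta^2$.

## 5 Examples

In the asymptotic statements below, $\varepsilon>0$ is fixed. Propositions 9 to 11 are proved in Appendix B.

### 5.1 Gaussian Kernel Density Estimation

**Proposition 9.** *Fix $d$, and let $\kappa(x,y)=e^{-|x-y|^2/(2h^2)}$ on $[0,1]^d$. As $h\to0$, uniformly over $n\ge h^{-d}$ and $0\le\delta\le h^d$,*

$$\operatorname{err}_n(\varepsilon,\delta)\sim\frac{d\log(1/h)}{\varepsilon}\sim\frac{w^2}{2\varepsilon}.$$

This identifies the least noise for the first example of Hall et al. (2013). In this range of $\delta$, approximate privacy brings no gain to leading order. The proposition also shows that the constant $1/2$ in (2) is optimal.

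### 5.2 Second-Moment Matrices

Let $\kappa(x,y)=\langle x,y\rangle^2$ on the unit sphere of $\mathbb R^d$. Then $\mathcal H$ is the space of symmetric matrices with the Frobenius inner product, $f_D=\sum_ix_ix_i^T$, and $\|\cdot\|$ is the operator norm. The standard Gaussian matrix in $\mathcal H$ has expected norm $w\sim\sqrt{2d}$.

**Proposition 10.** *As $d\to\infty$, the least worst-case expected operator-norm error of an $\varepsilon$-private mechanism that outputs a symmetric matrix is $(1+o(1))\,\pi d/(2\varepsilon)$.*

The order $d/\varepsilon$ was obtained by d'Orsi and Novikov (2025). The constant, and its optimality, are the contribution here.

### 5.3 Sums of Unit Vectors

**Proposition 11.** *Let $\kappa(x,y)=\langle x,y\rangle$ on the unit sphere of $\mathbb R^d$. As $d\to\infty$, we have $\operatorname{err}(\varepsilon)\sim d/\varepsilon\sim w^2/\varepsilon$.*

The order is classical (Hardt and Talwar, 2010). The example shows that the constant $1$ in (2) is optimal, even when the released function need not be linear.

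### 5.4 Graph Kernels

Consider a finite connected graph with $m\ge1$ edges and a root $o$. Let $\kappa$ be the inverse of the Laplacian with the row and column of $o$ removed, extended by zero at $o$. Then $G$ is the Gaussian free field pinned at $o$, and $\mathbf E\max G\le w\le2\,\mathbf E\max G$.

Ding et al. (2012) proved that the cover time of the simple random walk satisfies $t_{\rm cov}\asymp m\,(\mathbf E\max G)^2$. Theorem 3 therefore gives, for every such graph and every $\varepsilon\le1$,

$$\operatorname{err}(\varepsilon)\asymp\frac{t_{\rm cov}}{\varepsilon m}.$$

### 5.5 Regular and Irregular Kernels

Suppose that, on the unit ball of $\mathbb R^d$, we have $\Delta\le1$ and $\|\kappa_x-\kappa_y\|_{\mathcal H}^2\le B|x-y|$ with $B\ge1$. The Gaussian and Laplace kernels are of this type. Dudley's bound gives $w^2=O(d\log(2B))$, so the error is $O(d\log(2B)/\varepsilon)$ for datasets of any size.

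Continuity alone does not suffice. On $[0,1]$, take

$$\kappa(x,y)=\sum_{k\ge1}k^{-2}\cos\big(2\pi3^k(x-y)\big).$$

By Sidon's theorem, the supremum of a trigonometric polynomial with these frequencies is comparable to the $\ell^1$ norm of its coefficients. Since $\sum_k1/k$ diverges, $w=\infty$. No purely private mechanism then has error bounded independently of the dataset size.

## 6 Discussion and Further Directions

**Gaussian width in privacy.** Kattis and Nikolov (2017) used Gaussian width to prove lower bounds under approximate privacy, and Nikolov (2023) used it in upper bounds under pure privacy. Both works concern Euclidean error. Fitzsimons (2026) and Zou (2026) obtained the square-root rate for the maximum error of worst-case query families on small datasets. Theorem 3 concerns each kernel individually, with no restriction on the dataset size.

**Related constructions.** As $\sigma\to0$, the density (5) becomes that of the $K$-norm mechanism of Hardt and Talwar (2010). Enlarging a distribution by a distance penalty is also the idea behind the extension theorem of Borgs et al. (2018) and the likelihood envelope of Fitzsimons (2026). Up to scaling, $W$ is the Wills functional, and our bound on $W'/W$ is a differential form of McMullen's inequality (McMullen, 1991; Vitale, 1996). The integration by parts in Lemma 7 is the Stein identity for moment maps (Fathi, 2019).

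**Tracing arguments.** Proposition 5 resembles tracing attacks (Dwork et al., 2015), in that it sums a privacy inequality over possible records. Here the record is selected by an auxiliary Gaussian process. The argument works because adding a record shifts $f_D$ by $\kappa_x$, which is exactly the Cameron–Martin direction associated with $G(x)$.

**Remaining regimes.** For a general kernel, we do not determine the optimal error when $n$ is too small, or $\delta$ too large, for Theorem 4 to capture most of $w$. We also do not address the computational cost of sampling from (5).

# Appendices

**Organisation of the appendices.** Appendix A proves the three lemmas. Appendix B proves the propositions of Section 5.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

The sets $\{\|f\|\le r\}$ are compact in $\mathbb R^{\mathcal X}$. By Markov's inequality the sequence $(Z_k)$ is tight, so a subsequence converges in law to some $Z$. The norm is lower semicontinuous, which gives $\mathbf E\|Z\|\le a$.

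For continuous $\varphi$, the admissibility inequality passes to the limit in $k$, and then to pointwise limits in $v$. On a metrisable space, an inequality between finite measures that holds for all continuous $[0,1]$-valued test functions holds for all measurable ones. The last claim holds because finite-dimensional subspaces are closed. ∎

### A.2 Proof of Lemma 2

Let $J\in\mathbb Z^F$ have law $\varpi(j)\propto\exp\big(-\eta\sum_x|j(x)-c|\big)$. Write $\bar j$ for $j$ with each coordinate clipped to $[0,2c]$. This is a dataset of size at most $n$. Set

$$Z=M(\bar J)-f_J .$$

Let $u$ be a signed coordinate vector of $\mathbb Z^F$. The datasets $\bar j$ and $\overline{j-u}$ are equal or neighbours, and $\varpi(j)\le e^\eta\varpi(j-u)$. Hence

$$\begin{aligned}
\mathbf E\,\varphi(Z+f_u)&=\sum_j\varpi(j)\,\mathbf E\,\varphi\big(M(\bar j)-f_{j-u}\big)\\
&\le e^{\varepsilon+\eta}\sum_j\varpi(j-u)\,\mathbf E\,\varphi\big(M(\overline{j-u})-f_{j-u}\big)+\delta\\
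&=e^{\varepsilon+\eta}\,\mathbf E\,\varphi(Z)+\delta .
\end{aligned}$$

Summing a geometric series gives $\mathbf E|J(x)-\bar J(x)|=e^{-\eta c}/\sinh\eta$. Since $\|\kappa_x\|\le\Delta^2$, the error bound follows.

When $n=\infty$ and $\delta=0$, let $F$ increase to $\mathcal X$ and $\eta\to0$, with $c$ so large that $Ne^{-\eta c}/\eta\to0$. Then apply Lemma 1. ∎

### A.3 Proof of Lemma 7

By scaling, assume $\sigma=1$. The map $T(z)=z-\Pi_Kz$ is $1$-Lipschitz and is the gradient of $\frac12\operatorname{dist}(z,K)^2$. Put $Y=T(Z)$ and, for $\tau>0$,

$$q_\tau(y)=\mathbf E\,q\big(e^{-\tau}y+\sqrt{1-e^{-2\tau}}\,g\big).$$

This function is smooth and convex, with bounded gradient and Hessian. It satisfies

$$\partial_\tau q_\tau=\operatorname{tr}\nabla^2q_\tau-\langle y,\nabla q_\tau\rangle .$$

Integrate the Lipschitz vector field $\nabla q_\tau\circ T$ by parts against the density of $Z$. This gives

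$$\mathbf E\langle Y,\nabla q_\tau(Y)\rangle=\mathbf E\operatorname{tr}\big(\nabla^2q_\tau(Y)\,\mathrm DT(Z)\big)\le\mathbf E\operatorname{tr}\nabla^2q_\tau(Y).$$

The inequality holds because the Hessian is positive semi-definite and the Jacobian $\mathrm DT$ has operator norm at most one. Thus $\tau\mapsto\mathbf E\,q_\tau(Y)$ is non-decreasing. Its limits at $0$ and $\infty$ are $\mathbf E\,q(Y)$ and $\mathbf E\,q(g)$. ∎

## B Derivations for the Examples

### B.1 Proof of Proposition 9

Write $\ell=\log(1/h)$, and note that $\|\kappa_x-\kappa_y\|_{\mathcal H}\le|x-y|/h$.

*Lower bound.* Fix $\gamma,\eta\in(0,1)$. Let $F$ be a grid with spacing of order $h^{1-\gamma}$, so that $\log N\sim(1-\gamma)d\ell$. The correlations between distinct grid points tend to zero uniformly. The Sudakov–Fernique comparison and a union bound therefore give $w_F^2\sim2\log N$.

We have $N\delta\to0$, and the condition on $n$ in Theorem 4 eventually holds. That theorem yields

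$$\operatorname{err}_n(\varepsilon,\delta)\ge(1-\gamma-o(1))\frac{d\ell}{\varepsilon+\eta}.$$

Let $\gamma,\eta\to0$. The same grids show that $w^2\ge(2-o(1))d\ell$.

*Upper bound.* Fix $\rho\in(0,1)$, and split $\varepsilon=\varepsilon_1+\varepsilon_2$. Partition $[0,1]^d$ into $\lceil1/(\rho h)\rceil^d$ equal cubes. Let $z(x)$ be the centre of the cube containing $x$, and let $n_z$ count the records in the cube with centre $z$. Then

$$f_D=\sum_zn_z\kappa_z+\sum_xD(x)\big(\kappa_x-\kappa_{z(x)}\big).$$

We release the two terms separately and add the results.

For the first term, add independent Laplace variables $\xi_z$ of scale $1/\varepsilon_1$ to the counts. This is $\varepsilon_1$-private. On a cube $Q$, the error is at most $\sum_zb_{Qz}|\xi_z|$, where $b_{Qz}=\sup_{y\in Q}\kappa(z,y)\le1$. The sum $\sum_zb_{Qz}$ is bounded by a constant $C_{\rho,d}$ independent of $h$ and $Q$. For $\theta\in(0,1)$,

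$$\mathbf E\exp\Big(\theta\varepsilon_1\sum_zb_{Qz}|\xi_z|\Big)=\prod_z(1-\theta b_{Qz})^{-1}\le e^{C_{\rho,d}/(1-\theta)}.$$

Summing over the cubes and applying Jensen's inequality bounds the expected error by $(d\ell+O(1))/(\theta\varepsilon_1)$.

For the second term, take $S=\{\kappa_x-\kappa_{z(x)}:x\in\mathcal X\}$. This set has radius at most $\rho\sqrt d$. For $u\le1$, it is covered by $(C_d/(hu))^{2d}$ balls of radius $u$. Dudley's bound gives $w_S\le C_d'\rho\sqrt\ell$ for small $h$. Comparing $G$ with its values at the centres, we obtain

$$w\le(1+o(1))\sqrt{2d\ell}+w_S .$$

Since $\rho$ is arbitrary, $w^2\sim2d\ell$. Proposition 6 releases the second term $\varepsilon_2$-privately, with expected error at most $6ww_S/\varepsilon_2\le C_d''\rho\ell/\varepsilon_2$.

The combined mechanism is $\varepsilon$-private. Let $h\to0$, then $\rho\to0$, and finally $\theta\to1$ and $\varepsilon_2\to0$. ∎

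### B.2 Proof of Proposition 10

Write $\|\cdot\|_*$ for the nuclear norm.

*Upper bound.* Let $Z$ have density proportional to $e^{-\varepsilon\|z\|_*}$ on the symmetric matrices. This is a $K$-norm mechanism, and it is admissible because $\|xx^T\|_*=1$. The eigenvalues of $\varepsilon Z/d$ have density proportional to

$$\prod_{i<j}|y_i-y_j|\,e^{-d\sum_iV(y_i)},\qquad V(y)=|y| .$$

We use the following consequence of the large deviation bound for extreme eigenvalues (Borot and Guionnet, 2013, Proposition 2.1). Let $V$ be continuous with $V(y)/\log|y|\to\infty$. Let $\mu$ be a probability measure whose support is a compact interval $I$, such that

$$V(y)-\int\log|y-u|\,\mu(du)$$

is constant on $I$ and strictly larger outside $I$. Then, for each $\gamma>0$, the probability that some $y_i$ lies at distance more than $\gamma$ from $I$ is exponentially small in $d$.

The function $\frac2\pi\arcsin\frac{\pi}{2z}$ is the Cauchy transform of the probability density $\frac{2}{\pi^2}\operatorname{arccosh}\frac{\pi}{2|y|}$ on $I=[-\pi/2,\pi/2]$. Its real part has boundary value $\operatorname{sign}(y)$ on $I\setminus\{0\}$, and absolute value less than one on $\mathbb R\setminus I$. The hypothesis therefore holds.

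Finally, $\|Z\|\le\|Z\|_*$, and $\varepsilon\|Z\|_*$ is a gamma variable with shape $d(d+1)/2$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $\mathbf E\|Z\|$. Hence $\mathbf E\|Z\|\le(\pi/2+o(1))d/\varepsilon$.

*Lower bound.* Let a proper mechanism have expected error at most $a<\infty$, and let $Z$ be the admissible matrix given by Lemma 2. Add an independent Gaussian matrix $tG$, with $t=d^{1/4}$. This increases the expected norm by $O(d^{3/4})$.

The sum has a smooth positive density $p$, with $p(y+v)\le e^\varepsilon p(y)$ for $v=\pm xx^T$. Since $p$ is a Gaussian convolution, $\log p(y)+\|y\|_{\mathcal H}^2/(2t^2)$ is convex. Consequently,

$$\langle\nabla\log p(y),v\rangle\le\log\frac{p(y+v)}{p(y)}+\frac1{2t^2}\le\varepsilon+\frac1{2t^2}=:\varepsilon_d .$$

Set $A=\varepsilon_d(Z+tG)/d$. It suffices to show that $\liminf_d\mathbf E\|A\|\ge\pi/2$.

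The gradient of the log-density of $A$ has operator norm at most $d$. For every bounded smooth vector field $\Phi$ with bounded derivative, integration by parts gives

$$|\mathbf E\operatorname{div}\Phi(A)|\le d\,\mathbf E\|\Phi(A)\|_* .\tag{6}$$

Fix $z\in\mathbb C$ with $\Im z>0$. Put $R=(z-A)^{-1}$ and $m=\operatorname{tr}R/d$. For an orthonormal basis $(E_k)$ of the symmetric matrices,

$$\operatorname{div}R=\sum_k\operatorname{tr}(E_kRE_kR)=\tfrac12\big((\operatorname{tr}R)^2+\operatorname{tr}R^2\big).$$

Let $\chi$ be smooth, odd and bounded, with bounded derivative, equal to zero on $[-1,1]$ and positive on $(1,\infty)$. Take $\Phi(A)=\chi(\Re m)\,\Im R$. The matrix $\Im R$ is negative definite, and $\nabla m=R^2/d$. Hence

$$\|\Phi\|_*=d\,|\chi(\Re m)|\,|\Im m|,\qquad\operatorname{div}\Phi=d^2\chi(\Re m)\,\Re m\,\Im m+O(d),$$

where the remainder is uniform in $A$. Substituting in (6) yields

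$$\mathbf E\big[\,|\chi(\Re m)|\,(|\Re m|-1)\,|\Im m|\,\big]=O(1/d).\tag{7}$$

The integrand is a non-negative, bounded and continuous function of the empirical spectral measure of $A$.

Take any subsequence along which $\mathbf E\|A\|$ is bounded. Along a further subsequence, the spectral measure and $\|A\|$ converge jointly in law to a pair $(\mu,b)$ with $\operatorname{supp}\mu\subset[-b,b]$. Let $m_\mu(z)=\int(z-y)^{-1}\mu(dy)$, whose imaginary part does not vanish off the real line. Apply (7) on a countable dense set of points $z$. By continuity and reflection, almost surely $|\Re m_\mu|\le1$ on $\mathbb C\setminus[-b,b]$. The inequality is strict by the open mapping theorem.

For any $b'>b$, the function

$$\zeta\mapsto\tan\Big(\frac\pi4\,m_\mu\Big(\frac{b'}2\big(\zeta+\zeta^{-1}\big)\Big)\Big)$$

therefore extends to a holomorphic self-map of the unit disc that fixes $0$. Its derivative at $0$ is $\pi/(2b')$. The Schwarz lemma gives $b'\ge\pi/2$, so $b\ge\pi/2$ almost surely. Fatou's lemma completes the proof. ∎

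### B.3 Proof of Proposition 11

Here $\Delta=1$ and $w\sim\sqrt d$, so the upper bound follows from (2).

For the lower bound, let $d\ge2$, and take $\mathcal X$ to be the rational points of the sphere. Let $Z$ be the noise given by Lemma 2. For an integer $s\ge2$, every vector $v$ with $|v|\le s$ is a sum of $s$ unit vectors. Thus $Z$ is $\varepsilon s$-admissible for all such functions $\langle v,\cdot\rangle$.

Write $Z=\langle U,\cdot\rangle+Z'$, where $U$ lists the values of $Z$ at the coordinate vectors. Linear shifts leave $Z'$ unchanged. Almost surely, the conditional law of $U$ given $Z'$ is therefore $\varepsilon s$-admissible for all rational $v$ with $|v|\le s$.

Add an independent standard Gaussian vector to $U$, which increases $\mathbf E\|Z\|$ by at most $\sqrt d$. The conditional law now has a continuous density $p$ with $p(u)\le e^{\varepsilon s}p(u+v)$ whenever $|v|\le s$.

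For $a>0$, the set $K=\{u:\|\langle u,\cdot\rangle+Z'\|\le a\}$ has diameter at most $2a$. By the isodiametric inequality, its volume is at most that of $aB$, where $B$ is the unit ball. Put $K_\tau=K\cap\{p>\tau\}$. The Brunn–Minkowski inequality gives

$$\operatorname{vol}\{p>\tau e^{-\varepsilon s}\}\ge\operatorname{vol}(K_\tau+sB)\ge(1+s/a)^d\operatorname{vol}(K_\tau).$$

Integrating over $\tau>0$ and then over $Z'$, we obtain

$$\Pr(\|Z\|\le a)\le e^{\varepsilon s}(1+s/a)^{-d}.$$

Fix $\gamma\in(0,1)$, and take $a=(1-\gamma)d/\varepsilon$ and $s=\lceil\gamma d/\varepsilon\rceil$. The right side is at most $e^\varepsilon\big(e^\gamma(1-\gamma)\big)^d$, which tends to zero. Hence $\mathbf E\|Z\|\ge(1-\gamma-o(1))d/\varepsilon$. Let $\gamma\to0$. ∎
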